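\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\pre}{U^\diamond}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nuc}[1]{\|#1\|_{\mathcal N}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}
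\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sharp limits to conditioning Gaussian random fields\\ with nuclear covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far nuclearity of the covariance survives when a Gaussian random field is conditioned on linear observations. On the $\alpha$-H\"older functions over a compact metric space, $0<\alpha<1$, conditioning on $k$ observations multiplies the nuclear norm by at most $C_\alpha k^{\alpha/2}\log(2k)$. On a Hilbert cube with the supremum metric, point observations attain this order, including the logarithm. For this domain and non-increasing weights $\lambda_i$, all conditional covariances of all fields $\sum_i\lambda_i^{1/2}\xi_i\phi_i$ with $\norm{\phi_i}\le1$ are nuclear if and only if $\sum_i i^{\alpha/2}\log(2i)\lambda_i<\infty$. For Radon measures on an infinite compact metric space, the corresponding answers are $\sqrt k$ and $\sum_i\sqrt i\,\lambda_i<\infty$.
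\end{abstract}

\section{Introduction}

Gaussian priors remain Gaussian when they are conditioned on linear data, so a posterior can serve as the prior for the next set of data. This works within a given class of priors only if the class is closed under conditioning. Korolev, Latz and Sch\"onlieb~\cite{KLS} build Gaussian random fields on dual Banach spaces, such as spaces of Radon measures and of H\"older functions, from nuclear covariance operators. They propose extending the Hilbert space theory of conditioning to these fields~\cite[Sec.~5]{KLS}. We show how far such an extension can go. The class of nuclear covariances is not closed under conditioning, and on both families of spaces we find the exact order of the worst-case loss.

\paragraph{Background.}
Let $U$ be a real Banach space with a predual $\pre$. For $f,g\in U$, let $f\otimes g\colon\pre\to U$ be the operator $\eta\mapsto\pair{\eta,f}g$. The \emph{nuclear norm} of an operator $\cK\colon\pre\to U$ is
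\[
\nuc{\cK}:=\inf\Big\{\sum_m\norm{f_m}\norm{g_m}\;:\;\cK=\sum_m f_m\otimes g_m\Big\},
\]
and $\cK$ is \emph{nuclear} if this is finite. A \emph{covariance} is a bounded, symmetric, positive semidefinite operator $\cC\colon\pre\to U$. A \emph{Gaussian random field} with covariance $\cC$ is a centred Gaussian family $(\pair{\eta,\theta})_{\eta\in\pre}$ with $\E[\pair{\eta,\theta}\pair{\eta',\theta}]=\pair{\eta',\cC\eta}$. The fields of~\cite{KLS} are the series
\begin{equation}\label{eq:field}
\theta=\sum_{i=1}^\infty\lambda_i^{1/2}\xi_i\phi_i,\qquad
\cC=\sum_{i=1}^\infty\lambda_i\,\phi_i\otimes\phi_i,
\end{equation}
where $\lambda_i\ge0$ are summable, $\xi_i\sim\mathrm N(0,1)$ are independent, and $\phi_i\in U$. We require $\norm{\phi_i}\le1$ in place of $\norm{\phi_i}=1$. The series converges almost surely after pairing with any $\eta\in\pre$. Its samples need not lie in $U$, but they do if $\sum_i\lambda_i^{1/2}<\infty$~\cite[Sec.~3.1]{KLS}.

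\begin{definition}
Let $S\subset\pre$ be a set of \emph{observations}. The \emph{conditional covariance} $\cC_S\colon\pre\to U$ is defined by
\[
\pair{\eta',\cC_S\eta}:=\mathrm{Cov}\big(\pair{\eta,\theta},\pair{\eta',\theta}\;\big|\;\pair{\sigma,\theta},\ \sigma\in S\big).
\]
\end{definition}

The right-hand side does not depend on the observed values. We measure the effect of conditioning in two ways.

\begin{definition}
The \emph{growth factor} of $U$ is
\[
\kappa_k(U):=\sup\big\{\nuc{\cC_S}\;:\;\cC\text{ a covariance},\ \nuc{\cC}\le1,\ |S|\le k\big\},\qquad k\in\N.
\]
A summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ is \emph{stable} for $U$ if $\cC_S$ is nuclear for every field~\eqref{eq:field} with these weights and every $S\subset\pre$.
\end{definition}

\paragraph{Selected previous work.}
Owhadi and Scovel~\cite{OS} identify the conditional covariance on a Hilbert space as a shorted operator. Tarieladze and Vakhania~\cite{TV} and Steinwart~\cite{Ste} treat Gaussian measures on separable Banach spaces. In that setting conditional covariances are nuclear, and Steinwart approximates them in the nuclear norm using finitely many observations. These results assume a Gaussian measure on the space itself. Nuclearity guarantees such a measure only in spaces of type~2~\cite{LTC}, which excludes the spaces considered here.

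H\"older spaces on finite-dimensional cubes are isomorphic to $\ell^\infty$~\cite{BFT,Wea}, and there Grothendieck's theorem~\cite{Gro,Pis} settles our question; see Section~\ref{sec:cube}. Kalton~\cite{Kal} showed that this isomorphism fails on infinite-dimensional compact convex subsets of Hilbert space. The closest dimension-free result that we know is the recent theorem that the predual of every $\alpha$-H\"older space has cotype $q$ for all $q>2/(1-\alpha)$~\cite[Prop.~2.1]{Cot}. The same critical exponent appears in Lemma~\ref{lem:coeff}, but we do not use that theorem. For general H\"older spaces we know of no earlier bound on $\kappa_k$ beyond the elementary one in Remark~\ref{rem:sqrt}.

\paragraph{Our contributions.}
Let $0<\alpha<1$, and let $Q:=\{x\in c_0:|x_i|\le2^{-i}\text{ for all }i\}$ be the Hilbert cube with the supremum metric.
\begin{itemize}[noitemsep]
\item We prove a Grothendieck-type inequality for $\alpha$-H\"older functions on any compact metric space. It gives $\kappa_k\le C_\alpha k^{\alpha/2}\log(2k)$.
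\item We construct fields on $Q$ that attain this order under point observations. In particular, the logarithm is necessary.
\item We show that a sequence is stable for the $\alpha$-H\"older functions on $Q$ if and only if $\sum_i i^{\alpha/2}\log(2i)\lambda_i<\infty$. Thus $\sum_i\lambda_i^r<\infty$ is sufficient exactly when $r<2/(2+\alpha)$.
\item We settle the more elementary case of Radon measures on an infinite compact metric space. There $\kappa_k$ has order $\sqrt k$, and $\sum_i\lambda_i^r<\infty$ is sufficient exactly when $r\le2/3$.
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:Hilbert} recalls why nothing is lost on a Hilbert space. Section~\ref{sec:dual} reduces upper and lower bounds on a dual Banach space to statements about finite matrices. Section~\ref{sec:spaces} applies this to measures and H\"older functions and contains the main result, Theorem~\ref{thm:holder}. Appendix~\ref{app} proves three auxiliary lemmas on H\"older functions.

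\paragraph{Notation.}
For a compact metric space $(X,d)$, we write $[f]_\alpha$ for the $\alpha$-H\"older seminorm. The space $\Lip(X^\alpha)$ carries the norm $\max\{\norm f_\infty,[f]_\alpha\}$. Its predual is the closed span of the point evaluations~\cite{Wea}, which contains all Radon measures on $X$. Unlike~\cite{KLS}, we assume neither the approximation property nor a basis of the predual. For a matrix $A$, $\norm A$ is the spectral norm and $\norm A_{\mathrm{HS}}$ is the Hilbert--Schmidt norm. Vector norms $\norm\cdot_p$ are not normalised. We set $\clip_t(z):=\max\{-t,\min\{t,z\}\}$. Constants $C_\alpha,c_\alpha>0$ depend only on $\alpha$ and may change from line to line.

\section{Conditioning on Hilbert spaces}\label{sec:Hilbert}

Let $\Pi$ be the orthogonal projection, in $L^2$ of the probability space, onto the closed span of the observed variables. Since all variables are jointly Gaussian,
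\[
\pair{\eta',(\cC-\cC_S)\eta}=\E\big[\Pi\pair{\eta,\theta}\cdot\Pi\pair{\eta',\theta}\big].
\]
Hence, on every space $U$ and in the order of quadratic forms,
\begin{equation}\label{eq:dom}
0\le\cC_S\le\cC,\qquad\rank(\cC-\cC_S)\le|S|.
\end{equation}
If $U$ is a Hilbert space, the nuclear norm of a covariance is its trace, and the trace is monotone. Therefore $\kappa_k(U)\le1$, and every summable sequence is stable. On a Banach space the nuclear norm need not be monotone.

Our upper bounds use only~\eqref{eq:dom}. They therefore also hold for observations with independent Gaussian noise.

\section{Conditioning on dual Banach spaces}\label{sec:dual}

We call a non-decreasing function $\omega\colon\N\to[1,\infty)$ a \emph{rate} if, for some $\delta>0$,
\[
2^\delta\omega(k)\le\omega(2k)\le4\omega(k),\qquad k\in\N.
\]
The two rates that we need are $\sqrt k$ and
\[
\omega_\alpha(k):=k^{\alpha/2}\log_2(2k).
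\]

\subsection{General theory}

\begin{definition}
The space $U$ satisfies the \emph{Grothendieck inequality with rate $\omega$} and constant $C_0$ if
\begin{equation}\label{eq:GI}
\Big\|\sum_{i,j}A_{ij}\,f_i\otimes g_j\Big\|_{\mathcal N}\le C_0\,\omega(k)\Big(\sum_i\norm{f_i}^2\Big)^{1/2}\Big(\sum_j\norm{g_j}^2\Big)^{1/2}
\end{equation}
for all finite families $(f_i)$, $(g_j)$ in $U$ and all real matrices $A$ with $\norm A\le1$ and $\rank A\le k$.
\end{definition}

\begin{proposition}\label{prop:upper}
If~\eqref{eq:GI} holds, then $\kappa_k(U)\le1+C_0\omega(k)$, and every sequence with $\sum_i\omega(i)\lambda_i<\infty$ is stable for $U$.
\end{proposition}

\begin{proof}
Suppose that $\sum_i\norm{f_i}^2<\infty$ and that $\cK$ is a covariance with $\cK\le\sum_if_i\otimes f_i$. Put $V\eta:=(\pair{\eta,f_i})_i\in\ell^2$. By the Cauchy--Schwarz inequality, $|\pair{\eta',\cK\eta}|\le\norm{V\eta}_2\norm{V\eta'}_2$. Hence there is an operator $A$ on $\ell^2$, vanishing on the orthogonal complement of the range of $V$, such that
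\[
\pair{\eta',\cK\eta}=\pair{V\eta',AV\eta},\qquad\norm A\le1,\qquad\rank A=\rank\cK.
\]
The operators $\cK_N:=\sum_{i,j\le N}A_{ij}f_i\otimes f_j$ converge to $\cK$ after pairing with any $\eta,\eta'$. The nuclear operators form a Banach space. So if a subsequence of $(\cK_N)$ is Cauchy in the nuclear norm, it converges to $\cK$ in that norm.

For the first claim, let $\cC=\sum_mh_m\otimes h_m'$ with $\norm{h_m}=\norm{h_m'}$. Then
\[
\cC\le\frac12\sum_m(h_m\otimes h_m+h_m'\otimes h_m').
\]
We may thus choose $f_i$ with $\cC\le\sum_if_i\otimes f_i$ and $\sum_i\norm{f_i}^2$ arbitrarily close to $\nuc\cC$. Take $\cK=\cC-\cC_S$, which has rank at most $k$. For $N'>N$, the difference $\cK_{N'}-\cK_N$ is a sum of two tensors of the form in~\eqref{eq:GI}. In each of them, one of the two families has all its indices above $N$. So $(\cK_N)$ is Cauchy, and $\nuc\cK\le C_0\omega(k)\sum_i\norm{f_i}^2$. The triangle inequality gives the claim.

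For the second claim, take $f_i=\lambda_i^{1/2}\phi_i$ and $\cK=\cC_S$. Let
\[
I_m:=\{2^m,\dots,2^{m+1}-1\},\qquad \tau_m^2:=\omega(2^m)\sum_{i\in I_m}\lambda_i,\qquad m\ge0.
\]
The $I_m\times I_{m'}$ block of $A$ has rank at most $2^{\min\{m,m'\}}$. By~\eqref{eq:GI} and the growth of $\omega$, the corresponding tensor has nuclear norm at most $C_02^{-\delta|m-m'|/2}\tau_m\tau_{m'}$. These bounds are summable over $(m,m')$, because $\sum_m\tau_m^2\le\sum_i\omega(i)\lambda_i<\infty$.
\end{proof}

\begin{remark}\label{rem:sqrt}
Every $U$ satisfies~\eqref{eq:GI} with $\omega(k)=\sqrt k$ and $C_0=1$. This follows from the triangle inequality, the Cauchy--Schwarz inequality and $\norm A_{\mathrm{HS}}\le\sqrt k$.
\end{remark}

\subsection{Finding unfavourable observations}

For $n\in\N$, let $G_n:=\mathbb F_2^n$, with characters $\chi_b(y):=(-1)^{b\cdot y}$. Let $H_n(b,y):=\chi_b(y)$ be the Walsh matrix. The matrix $W_n:=2^{-n/2}H_n$ is symmetric and orthogonal and has trace zero. Hence $P_n^\pm:=\frac12(I\pm W_n)$ are complementary orthogonal projections of rank $2^{n-1}$.

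A finite sum $B=\sum_r\eta_r\otimes\eta_r'\in\pre\otimes\pre$ is a bilinear form on $U$. It also acts on operators, by $B(\cK):=\sum_r\pair{\eta_r',\cK\eta_r}$. If $|B(f,g)|\le\norm f\norm g$ for all $f,g$, then $|B(\cK)|\le\nuc\cK$.

\begin{definition}\label{def:walsh}
The space $U$ \emph{contains Walsh systems with rate $\omega$} and constant $c_0>0$ if the following holds. For every partition of $\N$ into finite intervals $\cJ_1,\cJ_2,\dots$, there are vectors $\phi_{n,y}$ ($n\in\N$, $y\in G_n$) in the unit ball of $U$ and forms $B_j\in\pre\otimes\pre$ such that
\begin{enumerate}[(W1),noitemsep]
\item $|B_j(f,g)|\le\norm f\norm g$ for all $f,g\in U$;
\item $B_j(\phi_{n,y},\phi_{n,y'})$ equals $c_0\,\omega(2^n)W_n(y,y')$ if $n\in\cJ_j$, and equals $0$ otherwise;
\item for every $n$ and $v\in\R^{G_n}$ there is $\eta_{n,v}\in\pre$ such that $\pair{\eta_{n,v},\phi_{n',y}}$ equals $v(y)$ if $n'=n$, and equals $0$ otherwise.
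\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:lower}
If $U$ contains Walsh systems with rate $\omega$, then $\kappa_k(U)\ge\frac12c_0\omega(k)$, and no sequence with $\sum_i\omega(i)\lambda_i=\infty$ is stable for $U$. In both cases the observations can be taken among the $\eta_{n,v}$.
\end{proposition}

\begin{proof}
Let $\beta_n\ge0$ satisfy $\sum_n2^n\beta_n<\infty$, and consider
\[
\theta=\sum_n\beta_n^{1/2}\sum_{y\in G_n}\xi_{n,y}\phi_{n,y}.
\]
For each $n$ with $\beta_n>0$, observe $\eta_{n,v}$ for all $v$ in a basis of the range of $P_n^-$. By (W3), this reveals exactly the vectors $P_n^-(\xi_{n,y})_y$. Therefore
\[
\cC_S=\sum_n\beta_n\sum_{y,y'}P_n^+(y,y')\,\phi_{n,y}\otimes\phi_{n,y'},
\]
in the sense of pairings. Since $\operatorname{tr}(P_n^+W_n)=2^{n-1}$, properties (W1) and (W2) give
\begin{equation}\label{eq:lower}
\nuc{\cC_S}\ge B_j(\cC_S)=\frac{c_0}2\sum_{n\in\cJ_j}2^n\omega(2^n)\beta_n\qquad\text{for every }j.
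\end{equation}

Given $k$, choose $n$ with $2^{n-1}\le k<2^n$. Put $\beta_n=2^{-n}$ and let all other $\beta_{n'}$ vanish. Then $\nuc\cC\le1$ and $|S|\le k$, so~\eqref{eq:lower} proves the first claim.

For the second claim, put $\beta_n=\lambda_{2^{n+1}}$. Since $\sum_{i\in I_{n+1}}\omega(i)\lambda_i\le32\cdot2^n\omega(2^n)\beta_n$, the series $\sum_n2^n\omega(2^n)\beta_n$ diverges. Choose the partition so that the sum over $\cJ_j$ is at least $j$. Then $\cC_S$ is not nuclear, by~\eqref{eq:lower}. Finally, $\theta$ has the form~\eqref{eq:field}: identify $i\in I_n$ with $y\in G_n$, and put $\phi_i=(\beta_n/\lambda_i)^{1/2}\phi_{n,y}$ and $\phi_1=0$.
\end{proof}

\begin{remark}
The diagonalisation in~\cite[Sec.~3.2]{KLS} applies the Gram--Schmidt process to functionals $\eta_1,\eta_2,\dots$ with respect to $\cC$. The remainder after $k$ steps is $\cC_S$ with $S=\{\eta_1,\dots,\eta_k\}$. Thus $\kappa_k(U)$ is also the worst-case growth of this remainder, over all choices of the functionals.
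\end{remark}

\section{Relevant spaces}\label{sec:spaces}

\subsection{Conditioning Radon measures}

On the space of measures, the elementary bound of Remark~\ref{rem:sqrt} is already optimal.

\begin{theorem}\label{thm:measures}
Let $\Omega$ be an infinite compact metric space, $U=\cM(\Omega)$ and $\pre=C(\Omega)$. Then $\frac12\sqrt k\le\kappa_k(U)\le1+\sqrt k$. A sequence is stable for $U$ if and only if $\sum_i\sqrt i\,\lambda_i<\infty$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:sqrt} and Propositions~\ref{prop:upper} and~\ref{prop:lower}, it suffices to find Walsh systems with rate $\sqrt k$ and $c_0=1$. Choose points $p_{n,y}\in\Omega$ and continuous functions $e_{n,y}\colon\Omega\to[0,1]$ with disjoint supports and $e_{n,y}(p_{n,y})=1$. Put
\[
\phi_{n,y}:=\delta_{p_{n,y}},\qquad B_j:=\sum_{n\in\cJ_j}\sum_{y,y'}H_n(y,y')\,e_{n,y}\otimes e_{n,y'},\qquad\eta_{n,v}:=\sum_yv(y)e_{n,y}.
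\]
Property (W1) holds because $\sum_{n,y}|\pair{e_{n,y},\mu}|\le\norm\mu$ for every measure $\mu$. Properties (W2) and (W3) are immediate.
\end{proof}

\subsection{Conditioning H\"older functions}

The following is our main result.

\begin{theorem}\label{thm:holder}
Let $0<\alpha<1$ and $\omega_\alpha(k)=k^{\alpha/2}\log_2(2k)$.
\begin{enumerate}[(i)]
\item Let $X$ be any compact metric space. Then $\kappa_k(\Lip(X^\alpha))\le C_\alpha\omega_\alpha(k)$, and every sequence with $\sum_i\omega_\alpha(i)\lambda_i<\infty$ is stable for $\Lip(X^\alpha)$.
\item On the Hilbert cube $Q$ we have $\kappa_k(\Lip(Q^\alpha))\ge c_\alpha\omega_\alpha(k)$, and no sequence with $\sum_i\omega_\alpha(i)\lambda_i=\infty$ is stable for $\Lip(Q^\alpha)$. Both statements are witnessed by point observations of fields whose samples are $\gamma$-H\"older continuous for every $\gamma<\alpha$.
\end{enumerate}
\end{theorem}

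The power $k^{\alpha/2}$ is what interpolation between bounded and Lipschitz functions would suggest. The logarithm is absent at both ends of this scale: the growth factor is bounded on $\ell^\infty$ (Section~\ref{sec:cube}) and at most $1+\sqrt k$ on Lipschitz spaces (Remark~\ref{rem:sqrt}). It makes the critical summability exponent behave differently for H\"older functions and for measures.

\begin{corollary}
Let $0<r\le1$. All non-increasing sequences with $\sum_i\lambda_i^r<\infty$ are stable
\begin{enumerate}[(i),noitemsep]
\item for $\Lip(Q^\alpha)$, $0<\alpha<1$, if and only if $r<2/(2+\alpha)$;
\item for $\cM(\Omega)$, with $\Omega$ an infinite compact metric space, if and only if $r\le2/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Such sequences satisfy $\lambda_i\le Ci^{-1/r}$. This gives sufficiency in (i). It also gives sufficiency in (ii), because $\sqrt i\,\lambda_i\le C'\lambda_i^{2/3}$ when $r\le2/3$. For necessity, take $\lambda_i=i^{-1-\alpha/2}\log^{-2}(2i)$ in (i) and $\lambda_i=i^{-3/2}$ in (ii).
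\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:holder} are proved in the next two subsections.

\subsubsection{A Grothendieck inequality for H\"older functions}

Part (i) follows from Proposition~\ref{prop:upper} and the next result. Its proof uses a change of density in the style of Lewis~\cite{Lew}, together with bounded Riesz products, which are a known route to Grothendieck's inequality~\cite{Blei}.

\begin{proposition}\label{prop:GI}
Let $0<\alpha<1$ and let $X$ be a compact metric space. Then $\Lip(X^\alpha)$ satisfies the Grothendieck inequality with rate $\omega_\alpha$ and a constant depending only on $\alpha$.
\end{proposition}

We say that a function on a cube $[-1,1]^I$ has \emph{class $(a,b)$}, where $0<a\le b$, if it is bounded in absolute value by $a$ and is $b$-Lipschitz in the supremum norm. Lemma~\ref{lem:transfer} transfers such a function to $X$ with H\"older norm at most $C_\alpha a^{1-\alpha}b^\alpha$. Accordingly, we assign the \emph{cost}
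\[
a^{1-\alpha}b^\alpha\cdot a'^{\,1-\alpha}b'^{\,\alpha}
\]
to a product $N(u)M(v)$ of functions of classes $(a,b)$ and $(a',b')$. The cost of a linear combination of products is the sum of their costs, weighted by the absolute values of the coefficients.

\begin{proof}
\emph{Step 1: change of density.} We may assume that $A$ and all $f_i$ ($i\in I$) and $g_j$ ($j\in J$) are non-zero. Normalise $f_i=\lambda_i^{1/2}\phi_i$ and $g_j=\lambda_j'^{\,1/2}\psi_j$, where $\norm{\phi_i}=\norm{\psi_j}=1$ and $\sum_i\lambda_i=\sum_j\lambda_j'=1$. Define a probability vector $\nu$ and a linear map $\Gamma\colon\R^J\to\R^I$ by
\[
\nu_i:=\frac12\Big(\lambda_i+\norm A_{\mathrm{HS}}^{-2}\sum_jA_{ij}^2\Big),\qquad(\Gamma v)_i:=\nu_i^{-1/2}\sum_jA_{ij}\lambda_j'^{\,1/2}v_j.
\]
Since $\norm A\le1$ and $\norm A_{\mathrm{HS}}^2\le k$,
\begin{equation}\label{eq:Gamma}
\sum_i\nu_i(\Gamma v)_i^2\le\norm v_\infty^2,\qquad\norm{\Gamma v}_\infty\le\sqrt{2k}\,\norm v_\infty.
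\end{equation}
Put $\tilde\phi_i:=(\lambda_i/(2\nu_i))^{1/2}\phi_i$, which has norm at most $1$, and $\beta(u,v):=\sum_i\nu_iu_i(\Gamma v)_i$. Then
\[
\sum_{i,j}A_{ij}f_i(x)g_j(x')=\sqrt2\,\beta\big(\tilde\phi(x),\psi(x')\big).
\]
By Lemma~\ref{lem:transfer}, it suffices to write $\beta$ on $[-1,1]^I\times[-1,1]^J$ as a finite linear combination of products $N(u)M(v)$ of total cost at most $C_\alpha\omega_\alpha(k)$.

\emph{Step 2: splitting by height.} Write $z=\Gamma v$ and $r_t:=\clip_{2t}-\clip_t$. The function $r_t$ is $1$-Lipschitz, is bounded by $t$, and vanishes on $[-t,t]$. By~\eqref{eq:Gamma},
\[
\beta(u,v)=\sum_i\nu_iu_i\clip_4(z_i)+\sum_t\sum_i\nu_iu_ir_t(z_i),
\]
where $t$ runs over the powers of two with $4\le t<\sqrt{2k}$. There are at most $\log_2(2k)$ such $t$. In the first sum, $u_i$ has class $(1,1)$, and $\clip_4(z_i)$ has class $(4,4\sqrt{2k})$ as a function of $v$. So this sum costs $4(2k)^{\alpha/2}$. It remains to represent the term of each height $t$ at cost $C_\alpha k^{\alpha/2}$.

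\emph{Step 3: a single height.} Let $s:=t^2/8$, an integer with $s\ge2$. Let $i_1,\dots,i_s$ have law $\nu$, and let $\eps_1,\dots,\eps_s$ be uniform signs, all independent. Define
\[
N(u):=\sqrt s\,\operatorname{Im}\prod_{l=1}^s\Big(1+\frac{\mathrm i\,\eps_lu_{i_l}}{\sqrt s}\Big).
\]
Every product of some of these factors has modulus at most $\sqrt e$. Hence $N$ has class $(\sqrt{es},\sqrt e\,s)$. Averaging over the signs gives
\begin{equation}\label{eq:riesz}
\E_\eps[\eps_lN(u)]=u_{i_l}.
\end{equation}

The second factor will keep a sampled coordinate of $z$ only if it is the only large one. Let $h\colon[0,\infty)\to[0,1]$ equal $1$ on $[0,t/2]$, equal $0$ on $[t,\infty)$, and be affine in between. Put
\[
F(z):=\sum_{l=1}^s\eps_l\,r_t(z_{i_l})\,h\big(\max_{l'\ne l}|z_{i_{l'}}|\big),\qquad
p(z):=\E\,h\big(\max_{2\le l\le s}|z_{i_l}|\big),\qquad
M(v):=\frac{F(\Gamma v)}{p(\Gamma v)}.
\]
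Each summand of $F$ is bounded by $t$ and is $3$-Lipschitz. At any point at most one summand is non-zero, since $|z_{i_l}|>t$ makes all the others vanish. So $|F|\le t$, and $F$ is $6$-Lipschitz. The function $p$ is $(2/t)$-Lipschitz. By~\eqref{eq:Gamma}, Chebyshev's inequality and a union bound,
\[
p(\Gamma v)\ge1-4s/t^2=1/2.
\]
Thus $F/p$ is bounded by $2t$ and is $20$-Lipschitz on $\Gamma([-1,1]^J)$. Hence $M$ has class $(2t,20\sqrt{2k})$.

By~\eqref{eq:riesz} and the independence of the indices,
\[
\frac1s\,\E[N(u)M(v)]=\frac1{s\,p(z)}\sum_{l=1}^s\E\big[u_{i_l}r_t(z_{i_l})\big]\,p(z)=\sum_i\nu_iu_ir_t(z_i).
\]
The expectation is a finite convex combination. This representation therefore costs
\[
\frac1s\cdot\sqrt e\,s^{(1+\alpha)/2}\cdot(2t)^{1-\alpha}(20\sqrt{2k})^\alpha\le C_\alpha k^{\alpha/2},
\]
because $s=t^2/8$.
\end{proof}

\subsubsection{An extremal field on the Hilbert cube}

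We now construct Walsh systems with rate $\omega_\alpha$. The idea is to test the Walsh matrix of order $2^n$ in $n+1$ ways, using functions on $G_n$ that are constant, up to a character, on the cosets of a subgroup of index $2^l$, $0\le l\le n$. Each test recovers the same matrix. We place the tests at different scales of one metric space, in such a way that their sum is still a bounded form.

The main estimate is a Bernstein-type bound for sums over the cosets of a random subgroup.

\begin{lemma}\label{lem:subgroup}
Let $0\le l\le n$. Let $K$ be a uniformly random subgroup of $G_n$ of index $2^l$, and let $b\in G_n$ be uniform and independent of $K$. For $z\in\R^{G_n}$ with $\norm z_\infty\le1$, put $Z(a):=\sum_{y\in a}\chi_b(y)z(y)$ for $a\in G_n/K$. Then
\[
\E\log\Big(2^{-l}\sum_{a\in G_n/K}\cosh Z(a)\Big)\le2^{-l}\norm z_2^2.
\]
\end{lemma}

\begin{proof}
Let $K_0=\{0\}$, and let $K_{j+1}$ be generated by $K_j$ and a uniform element $y_{j+1}\in G_n\setminus K_j$. Then $K_{n-l}$ has the law of $K$. Put
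\[
Z_j(y):=\sum_{y'\in K_j}\chi_b(y')z(y+y'),\qquad m_j:=2^{-n}\sum_{y\in G_n}\cosh Z_j(y).
\]
The function $|Z_j|$ is constant on the cosets of $K_j$, and $m_{n-l}$ is the average in the statement. We have
\[
Z_{j+1}(y)=Z_j(y)+\chi_b(y_{j+1})Z_j(y+y_{j+1}).
\]
Condition on $y_1,\dots,y_j$ and on the restriction of $\chi_b$ to $K_j$. Then $\chi_b(y_{j+1})$ is a uniform sign independent of $y_{j+1}$. So the conditional mean of $m_{j+1}$ is the average of $\cosh Z_j(y)\cosh Z_j(y')$ over all pairs $y,y'$ in distinct cosets of $K_j$. By the Cauchy--Schwarz inequality, this average is at most $m_j^2$. Jensen's inequality now gives $\E\log m_{j+1}\le2\,\E\log m_j$. Finally, $\log m_0\le m_0-1\le2^{-n}\norm z_2^2$.
\end{proof}

Fix a finite set $\cJ\subset\N$. Below, $(n,l)$ runs over $n\in\cJ$ and $0\le l\le n$. Consider the box
\[
D:=\prod_{(n,l)}[-1,1]^{G_n},\qquad d(x,x'):=\max_{(n,l)}2^{l/2}\norm{x_{n,l}-x_{n,l}'}_\infty,
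\]
and the linear functions
\[
\psi_{n,y}(x):=\sum_{l=0}^n2^{l\alpha/2}x_{n,l}(y),\qquad n\in\cJ,\ y\in G_n.
\]
If $d(x,x')=\rho$, then
\begin{equation}\label{eq:psi}
|\psi_{n,y}(x)-\psi_{n,y}(x')|\le\sum_{l\ge0}2^{l\alpha/2}\min\{2,2^{-l/2}\rho\}\le L_\alpha\rho^\alpha,
\end{equation}
where $L_\alpha$ depends only on $\alpha$.

\begin{proposition}\label{prop:box}
Let $0<\alpha<1$. There is a bilinear form $B$, a finite sum of tensor products of Radon measures on $D$, such that
\[
|B(f,g)|\le M_\alpha[f]_\alpha[g]_\alpha,\qquad B(\psi_{n,y},\psi_{n,y'})=\tfrac19\,\omega_\alpha(2^n)W_n(y,y')
\]
for all $f,g\in\Lip(D^\alpha)$, $n\in\cJ$ and $y,y'\in G_n$. The constant $M_\alpha$ depends only on $\alpha$, and not on $\cJ$.
\end{proposition}

\begin{proof}
\emph{Step 1: the form.} Independently for each $(n,l)$, choose $K_{n,l}$ and $b_{n,l}$ as in Lemma~\ref{lem:subgroup}. Given these, choose independent uniform variables $w_{n,l,a}\in[-1,1]$, one for each coset $a\in G_n/K_{n,l}$. Define a random point $\mathbf x\in D$ by
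\[
\mathbf x_{n,l}(y):=\chi_{b_{n,l}}(y)\,w_{n,l,\,y+K_{n,l}}.
\]
The coordinates of $\mathbf x$ are centred and have variance $1/3$. They are uncorrelated, as one sees by averaging over the $b_{n,l}$. Put
\[
T_{n,l}f:=2^{-l/2}\,\E[f(\mathbf x)\,\mathbf x_{n,l}]\in\R^{G_n},\qquad
B(f,g):=\sum_{(n,l)}\pair{T_{n,l}f,\,H_nT_{n,n-l}\,g}.
\]
The vector $T_{n',l}\psi_{n,y}$ vanishes for $n'\ne n$. For $n'=n$ it is $\frac132^{-l(1-\alpha)/2}$ times the $y$-th unit vector. Hence
\[
B(\psi_{n,y},\psi_{n,y'})=\tfrac19(n+1)2^{-n(1-\alpha)/2}H_n(y,y')=\tfrac19\,\omega_\alpha(2^n)W_n(y,y').
\]
It remains to bound $B$. Let $[f]_\alpha\le1$ and $[g]_\alpha\le1$.

\emph{Step 2: reduction to coset sums.} Given vectors $z_{n,l}\in\R^{G_n}$, put
\[
Z(n,l,a):=\sum_{y\in a}\chi_{b_{n,l}}(y)z_{n,l}(y).
\]
Let $\mu$ be the measure that gives mass $2^{-l}$ to the triple $(n,l,a)$. Each level $(n,l)$ then has total mass one. Condition on the subgroups and characters. The map $w\mapsto\mathbf x$ is then an isometry into $D$ for the metric $\max2^{l/2}|w_{n,l,a}-w'_{n,l,a}|$. Moreover, $\pair{z_{n,l},\mathbf x_{n,l}}=\sum_aZ(n,l,a)w_{n,l,a}$. Lemma~\ref{lem:coeff} therefore gives
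\begin{equation}\label{eq:key}
\Big|\sum_{(n,l)}\pair{z_{n,l},T_{n,l}f}\Big|\le2\,\E\int_0^\infty\mu(|Z|>t)^{(1-\alpha)/2}\dd t.
\end{equation}

\emph{Step 3: testing with one character.} Let $z_{n,l}=\chi_c$ on a single level, and let $z$ vanish on all other levels. With probability $2^{l-n}$, the character $\chi_{b_{n,l}+c}$ is trivial on $K_{n,l}$, and then $|Z|=2^{n-l}$ on the whole level. Otherwise $Z=0$. So~\eqref{eq:key} yields
\begin{equation}\label{eq:char}
\norm{H_nT_{n,l}f}_\infty\le2\qquad\text{for all }(n,l).
\end{equation}

\emph{Step 4: testing all levels at once.} Suppose that
\begin{equation}\label{eq:ball}
\max_{(n,l)}\norm{z_{n,l}}_\infty\le1,\qquad\sum_{(n,l)}2^{-l}\norm{z_{n,l}}_2^2\le1.
\end{equation}
Put
\[
\Lambda_{n,l}(t):=\log\Big(2^{-l}\sum_a\cosh\big(tZ(n,l,a)\big)\Big),\qquad \Lambda:=\sum_{(n,l)}\Lambda_{n,l}(1).
\]
Lemma~\ref{lem:subgroup} gives $\E\Lambda\le1$. Each $\Lambda_{n,l}$ is non-negative and convex and vanishes at $0$. Hence $\sum_{(n,l)}\Lambda_{n,l}(t_0)\le1$ for $t_0:=1/(1+\Lambda)$. It follows that
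\[
\int\big(\cosh(t_0Z)-1\big)\dd\mu=\sum_{(n,l)}\big(e^{\Lambda_{n,l}(t_0)}-1\big)\le2.
\]
By Markov's inequality, the integral in~\eqref{eq:key} is at most $(1+\Lambda)R_\alpha$, where
\[
R_\alpha:=\int_0^\infty\Big(\frac2{\cosh t-1}\Big)^{(1-\alpha)/2}\dd t.
\]
This converges at $0$ because $\alpha>0$, and at infinity because $\alpha<1$. So the left-hand side of~\eqref{eq:key} is at most $4R_\alpha$ whenever~\eqref{eq:ball} holds.

The set~\eqref{eq:ball} is the intersection of the unit balls of two norms. By finite-dimensional duality, we can therefore write $T_{n,l}f=u_{n,l}+v_{n,l}$ with
\begin{equation}\label{eq:split}
\sum_{(n,l)}\norm{u_{n,l}}_1+\Big(\sum_{(n,l)}2^l\norm{v_{n,l}}_2^2\Big)^{1/2}\le4R_\alpha.
\end{equation}

\emph{Step 5: conclusion.} Split $T_{n,l}g=u'_{n,l}+v'_{n,l}$ in the same way. Fix $(n,l)$, and abbreviate $u=u_{n,l}$, $v=v_{n,l}$, $u'=u'_{n,n-l}$ and $v'=v'_{n,n-l}$. Then
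\[
\pair{T_{n,l}f,H_nT_{n,n-l}g}=\pair{u,H_nT_{n,n-l}g}+\pair{H_nT_{n,l}f,u'}-\pair{u,H_nu'}+\pair{v,H_nv'}.
\]
We use~\eqref{eq:char} for the first two terms, $|H_n(y,y')|=1$ for the third, and $\norm{H_n}=2^{n/2}$ for the last. The absolute value of the sum is at most
\[
2\norm u_1+2\norm{u'}_1+\norm u_1\norm{u'}_1+2^{l/2}\norm v_2\cdot2^{(n-l)/2}\norm{v'}_2.
\]
Summing over $(n,l)$ and using~\eqref{eq:split}, we obtain $|B(f,g)|\le16R_\alpha+32R_\alpha^2=:M_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}(ii)]
Let $\cJ_1,\cJ_2,\dots$ be a partition as in Definition~\ref{def:walsh}. Let $D_j$ and $B^{(j)}$ be the box and the form for $\cJ=\cJ_j$. Assign a separate coordinate $q_{n,l,y}$ of $q\in Q$ to each triple $(n,l,y)$.

For small $\eps_j>0$, define $\iota_j\colon D_j\to Q$ by setting $q_{n,l,y}=\eps_j2^{l/2}x_{n,l}(y)$ for $n\in\cJ_j$, and setting all other coordinates to zero. This map multiplies distances by $\eps_j$. It has the $\eps_j^{-1}$-Lipschitz left inverse
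\[
\varrho_j\colon Q\to D_j,\qquad\varrho_j(q)_{n,l}(y):=\clip_1\big(\eps_j^{-1}2^{-l/2}q_{n,l,y}\big).
\]
For $n\in\cJ_j$, put
\[
\phi_{n,y}:=L_\alpha^{-1}\eps_j^\alpha\,\psi_{n,y}\circ\varrho_j,\qquad
B_j(f,g):=M_\alpha^{-1}\eps_j^{-2\alpha}\,B^{(j)}(f\circ\iota_j,\,g\circ\iota_j).
\]
By~\eqref{eq:psi}, $[\phi_{n,y}]_\alpha\le1$. We take $\eps_j$ so small that also $\norm{\phi_{n,y}}_\infty\le2^{-n^2}$ for all $n\in\cJ_j$.

If $n\notin\cJ_j$, then $\phi_{n,y}$ vanishes on $\iota_j(D_j)$. So Proposition~\ref{prop:box} gives (W1) and (W2), with rate $\omega_\alpha$ and $c_0=1/(9L_\alpha^2M_\alpha)$. For (W3), let $n\in\cJ_j$ and $v\ne0$. Let $x\in D_j$ have $x_{n,0}=v/\norm v_\infty$ and all other components zero. A multiple of the evaluation at $\iota_j(x)$ then serves as $\eta_{n,v}$. Proposition~\ref{prop:lower} now gives both lower bounds, with point observations.

Finally, let $0<\gamma<\alpha$. The inequality $[f]_\gamma\le(2\norm f_\infty)^{1-\gamma/\alpha}[f]_\alpha^{\gamma/\alpha}$ shows that $\sum_{n,y}\norm{\phi_{n,y}}_{\Lip(Q^\gamma)}<\infty$. So the series defining the fields converge absolutely in $\Lip(Q^\gamma)$, almost surely.
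\end{proof}

\begin{remark}
The priors that attain the order of $\kappa_k$ have finite rank and Lipschitz samples. So the growth of the nuclear norm also occurs for ordinary Gaussian measures on $\Lip(Q^\alpha)$. The proof uses only that the side lengths of $Q$ are positive, so $2^{-i}$ may be replaced by any positive sequence tending to zero.
\end{remark}

\subsection{A note on finite-dimensional domains}\label{sec:cube}

Grothendieck's theorem~\cite[Sec.~2]{Pis} states that finite families in $\ell^\infty$ satisfy
\[
\Big\|\sum_if_i\otimes g_i\Big\|_\pi\le K_G\,\Big\|\sum_if_i^2\Big\|_\infty^{1/2}\,\Big\|\sum_ig_i^2\Big\|_\infty^{1/2}.
\]
Here $\norm\cdot_\pi$ is the projective norm, which dominates the nuclear norm. Applying this with $\sum_jA_{ij}g_j$ in place of $g_i$ gives~\eqref{eq:GI} with a constant in place of $\omega(k)$. The same then holds on every space isomorphic to $\ell^\infty$.

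This covers $U=\Lip(X^\alpha)$ for $X=[0,1]^n$ and $0<\alpha<1$~\cite{BFT,Wea}. The first part of the proof of Proposition~\ref{prop:upper} now needs no restriction on the rank. It gives $\nuc{\cC_S}\le C_{n,\alpha}\nuc\cC$ for every set $S$ of observations. So on the cubes treated in~\cite[Sec.~4.2]{KLS}, nuclearity does survive conditioning. For the supremum metric, the constant cannot be independent of $n$, because the box in Proposition~\ref{prop:box} is finite-dimensional.

\section{Outlook}

\paragraph{Other domains.}
Our lower bound uses the supremum metric. We do not know the largest growth factor for H\"older functions on compact subsets of a Hilbert space. Nor do we have a geometric description of the compact metric spaces on which every summable sequence is stable.

\paragraph{The ends of the H\"older scale.}
We have not optimised the dependence of the constants on $\alpha$. Bounds that are sharp uniformly in $\alpha$ and $k$ would show how the logarithm disappears as $\alpha$ tends to $0$ or $1$.

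\begin{thebibliography}{99}

\bibitem{Blei} R.~Blei. The Grothendieck inequality revisited. \emph{Mem. Amer. Math. Soc.} 232 (2014). arXiv:1111.7304.

\bibitem{BFT} R.~Bonic, J.~Frampton, and A.~Tromba. $\Lambda$-manifolds. \emph{J. Funct. Anal.} 3 (1969), 310--320.

\bibitem{Cot} \emph{A coarsely and uniformly universal Banach space with finite cotype}. Preprint (2026). arXiv:2612.09743.

\bibitem{Gro} A.~Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo} 8 (1953), 1--79.

\bibitem{Kal} N.~J. Kalton. Spaces of Lipschitz and H\"older functions and their applications. \emph{Collect. Math.} 55 (2004), 171--217.

\bibitem{KLS} Y.~Korolev, J.~Latz, and C.-B. Sch\"onlieb. Gaussian random fields on non-separable Banach spaces. Preprint (2022). arXiv:2203.04650.

\bibitem{Lew} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63 (1978), 207--212.

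\bibitem{LTC} W.~Linde, V.~I. Tarieladze, and S.~A. Chobanyan. Characterization of certain classes of Banach spaces by properties of Gaussian measures. \emph{Theory Probab. Appl.} 25 (1980), 159--164.

\bibitem{OS} H.~Owhadi and C.~Scovel. Conditioning Gaussian measure on Hilbert space. arXiv:1506.04208.

\bibitem{Pis} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49 (2012), 237--323.

\bibitem{Ste} I.~Steinwart. Conditioning of Banach space valued Gaussian random variables: an approximation approach based on martingales. arXiv:2404.03453.

\bibitem{TV} V.~Tarieladze and N.~Vakhania. Disintegration of Gaussian measures and average-case optimal algorithms. \emph{J. Complexity} 23 (2007), 851--866.

\bibitem{Wea} N.~Weaver. \emph{Lipschitz Algebras}. 2nd ed. World Scientific, 2018.

\bibitem{Zus} R.~Z\"ust. Integration of H\"older forms and currents in snowflake spaces. arXiv:0811.1237.

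\end{thebibliography}

\appendix
\section{Auxiliary results on H\"older functions}\label{app}

Throughout, $0<\alpha<1$. The first lemma, and the dyadic decomposition derived from it below, are standard; see, e.g.,~\cite[Sec.~2]{Zus}.

\begin{lemma}\label{lem:approx}
Let $f$ be a function on a metric space with $[f]_\alpha\le1$, and let $\tau>0$. Then
\[
f^\tau(x):=\inf_{x'}\big(f(x')+\tau^{\alpha-1}d(x,x')\big)
\]
is $\tau^{\alpha-1}$-Lipschitz and satisfies $\max\{f-\tau^\alpha,\inf f\}\le f^\tau\le f$.
\end{lemma}

\begin{proof}
Taking $x'=x$ gives the upper bound. The lower bound follows from $\rho^\alpha\le\tau^\alpha+\tau^{\alpha-1}\rho$ for $\rho\ge0$. A finite infimum of $\tau^{\alpha-1}$-Lipschitz functions is $\tau^{\alpha-1}$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(\phi_i)_{i\in I}$ and $(\psi_j)_{j\in J}$ be finite families in the unit ball of $\Lip(X^\alpha)$, and let $\beta$ be a bilinear form on $\R^I\times\R^J$. Suppose that, on $[-1,1]^I\times[-1,1]^J$, the form $\beta$ is a finite linear combination of products $N(u)M(v)$ of total cost $\Sigma$. Then the operator with kernel $\beta(\phi(x),\psi(x'))$ has nuclear norm at most $C_\alpha\Sigma$.
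\end{lemma}

\begin{proof}
Write $\phi_i^{(m)}$ for the approximation of Lemma~\ref{lem:approx} with $\tau=2^{-m}$, and put $\phi_i^{(-1)}:=0$. Define
\[
u_{m,i}:=2^{m\alpha-1}\big(\phi_i^{(m)}-\phi_i^{(m-1)}\big),\qquad m\ge0.
\]
Each $u_m$ is a $2^m$-Lipschitz map from $X$ to $[-1,1]^I$, and $\phi=\sum_{m\ge0}2^{1-m\alpha}u_m$ uniformly. For $N$ of class $(a,b)$, set
\[
\Phi N:=\sum_{m\ge0}2^{1-m\alpha}\,N\circ u_m.
\]
Then $\norm{\Phi N}_\infty\le C_\alpha a\le C_\alpha a^{1-\alpha}b^\alpha$. If $d(x,x')=\rho>0$, splitting the sum at $2^m=a/(b\rho)$ gives
\[
|\Phi N(x)-\Phi N(x')|\le\sum_{m\ge0}2^{1-m\alpha}\min\{2a,\,2^mb\rho\}\le C_\alpha a^{1-\alpha}b^\alpha\rho^\alpha.
\]
Thus $\norm{\Phi N}\le C_\alpha a^{1-\alpha}b^\alpha$. Define $v_m$ and $\Psi M$ from $\psi$ in the same way. If $\beta(u,v)=\sum_rt_rN_r(u)M_r(v)$ on the product of the cubes, bilinearity gives
\[
\sum_rt_r\,\Phi N_r(x)\,\Psi M_r(x')=\sum_{m,m'\ge0}2^{1-m\alpha}2^{1-m'\alpha}\beta\big(u_m(x),v_{m'}(x')\big)=\beta\big(\phi(x),\psi(x')\big).
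\]
Point evaluations span a dense subspace of the predual, so this is also an identity of operators.
\end{proof}

\begin{lemma}\label{lem:coeff}
Let $\mu$ be a measure on a finite set $E$ with masses $\mu_e>0$. Equip $[-1,1]^E$ with the metric $\max_e\mu_e^{-1/2}|w_e-w_e'|$, and let $w$ be uniform on this cube. If $[F]_\alpha\le1$ and $Z\in\R^E$, then
\[
\Big|\E\Big[F(w)\sum_e\mu_e^{1/2}Z_ew_e\Big]\Big|\le2\int_0^\infty\mu(|Z|>t)^{(1-\alpha)/2}\dd t.
\]
\end{lemma}

\begin{proof}
We have $Z=\int_0^\infty\operatorname{sign}(Z)\mathbf 1_{\{|Z|>t\}}\dd t$. So it suffices to treat $Z$ with values in $\{0,\pm1\}$ and with support of measure $m>0$. Write $F=(F-F^\tau)+F^\tau$ as in Lemma~\ref{lem:approx}. By the Cauchy--Schwarz inequality, the first part contributes at most $\tau^\alpha m^{1/2}$. For the second part, integration by parts in each coordinate gives
\[
\E\Big[F^\tau(w)\sum_e\mu_e^{1/2}Z_ew_e\Big]=\E\sum_e\mu_e^{1/2}Z_e\,\frac{1-w_e^2}2\,\partial_eF^\tau(w).
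\]
Almost everywhere, the integrand is the derivative of $F^\tau$ along a vector of length at most $1$ in the given metric. It is therefore bounded by $\tau^{\alpha-1}$. Choosing $\tau=m^{-1/2}$ gives the bound $2m^{(1-\alpha)/2}$.
\end{proof}

\end{document}
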